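# Tight Bounds for Recovery of Multiple Systems with a Limited Number of Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery problem of Gehlot, Sundaram and Ukkusuri, in which one entity repairs components whose health declines while they are unattended. No repair needs to be interrupted when deterioration is at least as fast as repair, but the known optimal policy for fast repair may switch components at every time step. We determine how much reward can be lost when each component may be visited at most $k$ times. Suppose all initial health values are at least $\nu$. Let $\mu$ solve $\mathbb E[\mu^T]=\nu$, where $T$ is the number of independent uniform $[0,1]$ variables needed for their sum to exceed $k-1$. In the worst case over the number of components, their weights and their constant positive rates, the attainable fraction of the optimal reward is $\Theta(\mu)$, with absolute constants. It is $(1+o(1))\mu$ as $\nu^{1/k}\to0$, uniformly in $k$. For fixed $k$ and $\nu\to0$, it is asymptotic to $(k!\,\nu)^{1/k}$. The matching examples consist of identical components, all of which can be repaired if switching is unrestricted.

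## I. Introduction

After a flood, a fire or a cyber-attack, damaged components keep degrading while the repair crew works elsewhere. Gehlot, Sundaram and Ukkusuri [1] model this with health values in $[0,1]$ that rise under repair and fall otherwise. A component is saved when its health reaches 1 and lost when it reaches 0. The goal is to maximize the total weight of the saved components.

A central notion in [1] is the *jump*, in which the entity leaves a component before finishing it. If every deterioration rate is at least the corresponding repair rate, some optimal sequence has no jumps [1, Theorem 1]. If repair is sufficiently faster than deterioration, the optimal policy of [1, Theorem 5] may jump at almost every step. A crew cannot usually relocate that often. We therefore ask how far the first result extends: can a few jumps per component recover most of the optimal reward, whatever the rates?

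### Contributions of this paper

Let $R(k,\nu)$ be the largest fraction of the optimal reward that can always be obtained with at most $k$ visits to each component, when all initial health values are at least $\nu$. Let $\mu$ be as in the abstract.

First, we show that $R(k,\nu)\le\mu+4\mu^2$ whenever $\mu<1/4$. The examples have identical components and satisfy the fast-repair conditions of [1]. The bound holds even if only the average number of visits per saved component is limited.

Second, we show that heterogeneous rates and weights are asymptotically no worse. As $\mu\to0$, every set of components that can be saved splits into at most $(1+o(1))/\mu$ sets, each of which can be saved with $k$ visits per component.

Together, these results give

$$R(k,\nu)=\Theta\!\Big(\nu^{1/k}\min\Big\{k,\;1+\tfrac1k\ln\tfrac1\nu\Big\}\Big)$$

for all $k$ and $\nu$, and they give the leading constant whenever $\nu^{1/k}\to0$. As $\nu\to0$, one, two and three visits guarantee fractions asymptotic to $\nu$, $\sqrt{2\nu}$ and $\sqrt[3]{6\nu}$. Order $\log(1/\nu)$ visits are necessary and sufficient to guarantee some constant fraction.

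### Relationship to existing literature

The model of [1] has been extended to precedence constraints [2] and to several agencies [3]. Both papers use non-jumping sequences for slow repair and unrestricted switching for fast repair. We know of no earlier bound on the reward lost by limiting jumps when repair is faster than deterioration.

The closest result in scheduling is due to Alon, Azar and Berlin [4]. For $n$ jobs with release times, deadlines and length ratio $P$, allowing only $k\ge1$ preemptions per job costs a factor $\Theta(\min\{\log_{k+1}n,\log_{k+1}P\})$. That loss is caused by release times. In our problem all components are available from the start, and for fixed $k$ deterioration causes a loss polynomial in $1/\nu$.

We borrow several ideas. Cyclic schedules with growing visits, and lower bounds through linear recurrences on sorted sequences, are standard in ray search and contract scheduling [5]–[7]. The correspondence between sums of uniform variables and descents appears in Stanley [8]. Our grouping of intervals with nearby endpoints is in the spirit of Buchsbaum et al. [9].

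Section II states the problem and Section III collects basic estimates. Section IV gives the examples, Section V constructs sequences with few visits, and Section VI combines the two.

## II. Problem Statement

We use the model of [1]. Each node $j\in\mathcal V=\{1,\dots,N\}$ has an initial health $v_0^j\in(0,1)$, a weight $w^j\ge0$, and rates $\Delta^j_{inc},\Delta^j_{dec}\in(0,1]$. At time step $t\in\{0,1,\dots\}$ the entity targets one node $u_t$, and

$$v^j_{t+1}=\begin{cases}v_t^j&\text{if }v^j_t\in\{0,1\},\\ \min(1,v^j_t+\Delta^j_{inc})&\text{if }v^j_t\in(0,1),\ u_t=j,\\ \max(0,v^j_t-\Delta^j_{dec})&\text{if }v^j_t\in(0,1),\ u_t\ne j.\end{cases}\tag{1}$$

A node is (permanently) **repaired** when its health reaches 1, and it **fails** when its health reaches 0. The **reward** of a control sequence is the total weight of the nodes it repairs.

**Definition 1.** A **visit** to node $j$ is a maximal run of consecutive steps $t$ with $u_t=j$ and $v^j_t\in(0,1)$. A **$k$-visit sequence** visits each node at most $k$ times. A set of nodes is **repairable** if some sequence repairs all its nodes, and **$k$-repairable** if some $k$-visit sequence does.

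Every visit to a repaired node, except the last, ends in a jump. Thus $k$ visits correspond to $k-1$ jumps per node.

For convenience we allow idle steps. This does not change which sets are $k$-repairable. Indeed, (1) is monotone in the state, so deleting an idle step harms no node and adds no visit to a repaired node.

**Problem 1.** Let $J^*$ be the optimal reward of an instance, and let $J_k^*$ be the best reward of a $k$-visit sequence. For an integer $k\ge1$ and $\nu\in(0,1)$, determine

$$R(k,\nu)=\inf J_k^*/J^*,$$

where the infimum is over all instances with $J^*>0$ and $v_0^j\ge\nu$ for all $j$.

The answer involves the following quantity.

**Definition 2.** Let $Y_1,Y_2,\dots$ be independent and uniform on $[0,1]$. Put $S_n=Y_1+\dots+Y_n$ and

$$T_k=\min\{n\ge1:S_n>k-1\},\qquad F_k(\beta)=\mathbb E\big[\beta^{T_k}\big].$$

The function $F_k$ is a continuous increasing bijection of $[0,1]$. We write $\mu(k,\nu)$ for the solution of $F_k(\mu)=\nu$.

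For each node we also define

$$\tau_j=\frac{v_0^j}{\Delta^j_{dec}},\qquad H_j=\frac1{\Delta^j_{dec}},\qquad b_j=\frac{\Delta^j_{dec}}{\Delta^j_{inc}},\qquad \sigma_j=\frac{b_j}{1+b_j}.$$

An unattended node is alive exactly at the times $t<\tau_j$, and $\tau_j/H_j=v_0^j$. We call $b_j$ the **mass** of node $j$. The mass of a set is the sum of the masses of its nodes.

## III. Basic Estimates

### A. Conditions for permanent repair

Fix a sequence that repairs all nodes of a set $\mathcal Z$. For $j\in\mathcal Z$, let $C_j$ be the time at which $j$ is repaired. Let $x_j(t)$ count the steps before $\min\{t,C_j\}$ at which $j$ is targeted, interpolated linearly between integers. Put $X_j=x_j(C_j)$.

**Lemma 1.** *For all real $t\ge0$ and all $j\in\mathcal Z$,*

$$\sum_{i\in\mathcal Z}x_i(t)\le t,\tag{2}$$

$$x_j(t)\ge\sigma_j\big(\min\{t,C_j+H_j\}-\tau_j\big),\tag{3}$$

$$X_j\ge\sigma_j(C_j+H_j-\tau_j)\ge\sigma_jC_j.\tag{4}$$

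*The first visit to $j$ starts before $\tau_j$, and fewer than $t+1$ nodes of $\mathcal Z$ have $\tau_j\le t$.*

*Proof.* At most one node is targeted per step, which gives (2). At integer times $t<C_j$, the health of $j$ equals $(\tau_j+x_j(t)/\sigma_j-t)/H_j$. This expression is positive at those times and is at least 1 at $t=C_j$. This gives (3) and (4). Finally, each first visit starts while its node is alive, and first visits start at distinct integer times. ∎

In the other direction, we will build sequences from **blocks**, which are possibly empty runs of consecutive steps assigned to one node.

**Lemma 2.** *Suppose node $j$ is targeted in $n$ blocks. Let $y_i$ be the total length of the first $i$ blocks, with $y_0=0$. Let $z_i$ be the number of steps before block $i$ at which $j$ is not targeted. If*

$$y_{i-1}>b_j(z_i-\tau_j)\quad(1\le i\le n),\qquad y_n\ge b_j(z_n+H_j-\tau_j),$$

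*then $j$ is repaired by the end of its last block, with at most $n$ visits.*

*Proof.* Ignore the thresholds in (1). The first condition says that the health is positive at the start of every block. The second says that it is at least 1 at the end of the last block. Health falls only outside the blocks, so it reaches 1 without reaching 0. ∎

### B. Properties of $\mu(k,\nu)$

**Lemma 3.** *Let $\beta\in(0,1)$.*

1. *$F_k(c\beta)\le c^kF_k(\beta)$ for $0\le c\le1$.*
2. *$\beta^k/k!\le F_k(\beta)\le\min\{\beta^k,\ \beta^k/k!+\beta^{k+1}\}$.*
3. *If $\gamma>1$ is defined by $\beta=\ln\gamma/(\gamma-1)$, then $\gamma^{-k}\le F_k(\beta)\le\gamma^{-(k-1)}$.*
4. *With $g=\nu^{-1/k}$ and $\kappa=\min\{k,1+\ln g\}$, we have $\kappa/(11g)\le\mu(k,\nu)\le\kappa/g$.*

*Proof.* Parts 1 and 2 follow from $T_k\ge k$ and $\Pr(T_k=k)=1/k!$.

For part 3, $\beta^n\gamma^{S_n}$ is a martingale that is bounded up to time $T_k$. Hence $\mathbb E[\beta^{T_k}\gamma^{S_{T_k}}]=1$, and the claim follows from $k-1<S_{T_k}\le k$.

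For part 4, write $\mu=\mu(k,\nu)$. Part 2 gives $\mu\le k/g$. The function $\ln\gamma/(\gamma-1)$ is decreasing, so part 3 gives $\mu\le\ln g/(g-1)\le(1+\ln g)/g$.

To bound $\mu$ from below, use the symmetry $Y\mapsto1-Y$ and the volume of a simplex. For $i\ge0$,

$$\Pr(T_k=k+i)\le\Pr(S_{k+i}<i+1)\le\frac{(i+1)^k}{k!}\cdot\frac{(i+1)^i}{i!}\le\Big(\frac2\kappa\Big)^ke^{\kappa(i+1)/2}\,e^i.$$

Take $\beta=\kappa/(11g)$. Since $g\ge e^{\kappa-1}$, we have $e^{1+\kappa/2}\beta\le2e/11<1/2$. Summing over $i$ and using $\kappa\le k$ gives $F_k(\beta)\le2(2\sqrt e/11)^kg^{-k}\le\nu$. ∎

## IV. Instances that Require Many Jumps

Consider $N$ nodes of weight 1 with

$$v_0^j=\nu,\qquad\Delta^j_{dec}=\Delta\le\nu/N,\qquad\Delta^j_{inc}=N\Delta.\tag{5}$$

These rates satisfy the conditions of [1, Theorem 5]. Targeting the nodes cyclically, one step each, repairs all of them: a node loses less than $\nu$ before its first turn and then gains $\Delta$ per cycle.

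In this section we drop the subscripts from $\tau$, $H$ and $\sigma=1/(N+1)$. The next lemma makes no assumption on the order of the visits.

**Lemma 4.** *In instance (5), suppose a sequence repairs some $m\ge1$ nodes and makes at most $km$ visits to them in total. Let $\alpha=m/(N+1)$, and let $T^{(m)}$ be the least $n$ with $\sum_{i\le n}\lfloor mY_i\rfloor>(k-1)m$, or $\infty$ if there is none. Then*

$$(1-\alpha)\,\mathbb E\big[\alpha^{T^{(m)}}\big]\le\nu.$$

*Proof.* Let the visits to these nodes start at times $t_1<\dots<t_q$, where $q\le km$. Put

$$\psi_i=\max\{0,\min\{t_i,H\}-\tau\}\quad(i\le q),\qquad\psi_i=H-\tau\quad(i>q).$$

This sequence is nondecreasing. All $m$ first visits start before $\tau$, so $\psi_m=0$. We claim that

$$\psi_i+\tau\ge\sigma\sum_{l=i}^{i+m-1}\psi_l\qquad\text{for all }i\ge1.\tag{6}$$

If $\psi_i=H-\tau$, this holds because $\sigma m<1$. Otherwise $i\le q$ and $t_i\le\psi_i+\tau$. We assign distinct indices $l(j)\ge i$ to the $m$ nodes.

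- If node $j$ has a visit of index at least $i$, let $l(j)$ be the first such index. Then $x_j(t_i)=x_j(t_{l(j)})\ge\sigma\psi_{l(j)}$ by (3).
- Otherwise $j$ is repaired by time $t_i$. Give it an unused index $l(j)>q$. Then $x_j(t_i)\ge\sigma\psi_{l(j)}$ by (4).

By (2), $t_i\ge\sigma\sum_j\psi_{l(j)}$. Since $\psi$ is nondecreasing, (6) follows.

Now put $\Psi_i=\psi_i+\tau/(1-\alpha)$. Then (6) reads $\Psi_i\ge\alpha\,\mathbb E[\Psi_{i+\lfloor mY_1\rfloor}]$. So for the walk $L_n=m+\sum_{i\le n}\lfloor mY_i\rfloor$, the process $\alpha^n\Psi_{L_n}$ is a nonnegative supermartingale. At time $T^{(m)}$ the walk exceeds $km$, where $\Psi\ge H$. Optional stopping gives

$$\tau/(1-\alpha)=\Psi_m\ge H\,\mathbb E\big[\alpha^{T^{(m)}}\big].$$

Since $\tau/H=\nu$, the lemma follows. ∎

**Theorem 1.** *Suppose $\mu=\mu(k,\nu)<1/4$, and let $N$ be sufficiently large in terms of $k$ and $\nu$. In instance (5), a sequence that makes on average at most $k$ visits per repaired node repairs fewer than $(\mu+4\mu^2)N$ nodes. In particular, $R(k,\nu)\le\mu+4\mu^2$.*

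*Proof.* Let $\beta=\mu+4\mu^2$. Since $\beta<2\mu$, we have $\beta(1-\beta)>\mu$. By Lemma 3(1),

$$\nu=F_k(\mu)\le(\mu/\beta)F_k(\beta)<(1-\beta)F_k(\beta).$$

Suppose the theorem fails for arbitrarily large $N$. Apply Lemma 4 to the $m=\lceil\beta N\rceil$ repaired nodes with the fewest visits. As $N\to\infty$, we have $\alpha\to\beta$, and almost surely $T^{(m)}=T_k$ for all large $m$. Dominated convergence gives $(1-\beta)F_k(\beta)\le\nu$, a contradiction. ∎

**Example 1.** Take $\nu=0.01$ and $N$ large in (5). All nodes can be repaired, but a non-jumping sequence repairs less than $1.04\%$ of them. Since $\mu(2,\nu)\le\sqrt{2\nu}$, a 2-visit sequence repairs less than $23\%$.

The next example shows that the hypothesis $\Delta^j_{dec}\ge\Delta^j_{inc}$ of [1, Theorem 1] cannot be relaxed by any constant factor, even if a fixed number of jumps is allowed.

**Example 2.** Take two nodes of equal weight with initial health $\nu<1/2$, deterioration rate $\Delta<\nu$, and repair rate $(1+\eta)\Delta$, where $0<\eta\le1$. Alternating between them repairs both.

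Consider any sequence that repairs both, up to the first repair. A visit that starts with total health $s$ lasts fewer than $s/\Delta$ steps, because the other node survives it. Each step adds at most $\eta\Delta$ to the total, so the visit multiplies the total by at most $1+\eta$. The total must rise from $2\nu$ to above 1, which takes at least $\eta^{-1}\ln(1/(2\nu))$ visits. Letting $\eta\to0$ shows that $R(k,\nu)\le1/2$ for every $k$.

## V. Control Sequences with $k$ Visits for Heterogeneous Rates

We now partition a repairable set into few $k$-repairable sets. The quantities $C_j$, $x_j$ and $X_j$ refer to a fixed sequence that repairs the whole set.

We use the following standard fact, which we call *interval coloring*. If a finite family of intervals covers no point more than $q$ times, it splits into at most $q$ families of pairwise disjoint intervals.

### A. Nodes with large mass or large initial health

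**Lemma 5.** *Let $0<\beta\le1$. A repairable set in which every node has $b_j\ge\beta$ can be partitioned into at most $4/\beta$ sets that are 1-repairable.*

*Proof.* Give node $j$ one block of length $X_j$, starting at $s_j=\min\{\lceil\tau_j\rceil-1,\ C_j-X_j\}$. The node is alive at time $s_j$. It receives as many repair steps as in the original sequence, and no more deterioration steps. So this block repairs it.

Suppose the block contains step $t$, so that $s_j\le t<C_j$. We claim that $x_j(2t+2)\ge\sigma_j(t+1)$.

- If $C_j\le2t+2$, this follows from (4).
- If $C_j>2t+2$ and $s_j=\lceil\tau_j\rceil-1$, then $\tau_j\le t+1$, and it follows from (3).
- If $C_j>2t+2$ and $s_j=C_j-X_j$, then $j$ is unattended for at most $t$ steps before $C_j$. Hence $x_j(2t+2)\ge t+2$.

By (2), the nodes whose blocks contain $t$ have $\sum\sigma_j\le2$. Since $\sigma_j\ge\beta/2$, there are at most $4/\beta$ of them. Interval coloring completes the proof. ∎

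**Lemma 6.** *Let $G>1$. A repairable set in which every node has $v_0^j\ge G^{-k}$ can be partitioned into at most $200G$ sets that are $k$-repairable.*

*Proof.* By Lemma 5, the nodes with $b_j\ge1/(8G)$ need at most $32G$ sets. At most 8 nodes have $\tau_j<8$, and we make them singletons. For each remaining node, put $\theta_j=\min\{\tau_j,8C_j\}\ge8$ and note that $b_j\le2\sigma_j$.

We give node $j$ at most $k$ blocks with due times, the earliest being $\theta_j$, so that $j$ is repaired if each block ends by its due time. For $t\ge\theta_j$, we bound the total length of its blocks due by $t$ by a function $h_j(t)$. This function will have $h_j(t)/t$ nonincreasing and will satisfy

$$h_j(\theta_j)\le\theta_j/2,\qquad h_j(t)\le33G\,x_j(2t)\quad(t\ge\theta_j).\tag{7}$$

*Case 1: $\theta_j=8C_j<\tau_j$.* Use one block of length $\lceil b_j(\theta_j+H_j-\tau_j)\rceil$, due at $\theta_j$. Lemma 2 applies. Let $h_j$ be constant and equal to this length. Since $b_j(H_j-\tau_j)=(1-v_0^j)/\Delta^j_{inc}\le X_j$, we have

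$$h_j\le1+X_j+8b_jC_j.$$

This is at most $3\theta_j/8$, and by (4) it is at most $18X_j=18x_j(2t)$.

*Case 2: $\theta_j=\tau_j\le8C_j$.* Let $n$ be the least integer with $G^n\tau_j\ge H_j$, so that $1\le n\le k$. For $i=1,\dots,n$, block $i$ is due at $G^{i-1}\tau_j$ and brings the total length to

$$y_i=\lceil2b_j\min\{G^i\tau_j,H_j\}\rceil.$$

If the due times are met, then $z_1<\tau_j$ and $z_i\le G^{i-1}\tau_j<H_j$, so Lemma 2 applies. Take $h_j(t)=1+2b_j\min\{Gt,H_j\}$, which gives $h_j(\theta_j)\le3\theta_j/8$. For $t\ge\tau_j$, Lemma 1 gives both $x_j(2t)\ge1$ and $x_j(2t)\ge\sigma_j\min\{t,H_j/8\}$. Hence (7) holds.

By (2) and (7), $\sum_{\theta_i\le t}h_i(t)\le66Gt$. Open $\lceil132G\rceil$ sets and insert the nodes in nondecreasing order of $\theta_j$. When $j$ is inserted, the current members of some set have $\sum h_i(\theta_j)\le\theta_j/2$. Put $j$ in that set.

Since $h_i(t)/t$ is nonincreasing, in every set the blocks due by any time $t$ have total length at most $t$. Running them from time 0 in order of due time therefore meets every due time. We have used at most $32G+8+\lceil132G\rceil\le200G$ sets. ∎

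### B. A round-robin sequence

Lemma 6 already gives $R(k,\nu)\ge\nu^{1/k}/200$. To reach $\mu$, we turn a version of inequality (6) into an equality.

Consider an ordered set of nodes $1,\dots,m$ with mass $B<1$, and extend the masses periodically by $b_{l+m}=b_l$. For an integer $r\ge1$, define

$$\phi_i=1\quad(i>rm),\qquad\phi_i=\sum_{l=i+1}^{i+m-1}b_l\phi_l\quad(1\le i\le rm),\qquad Z_r=\phi_m.\tag{8}$$

**Lemma 7.** *Let $H\ge\max_jH_j$ and $A=H/(1-B)$. There is a sequence of at most $m+BA$ steps, with $r$ blocks per node, that repairs every node $j$ of the set with $\tau_j\ge m+AZ_r$.*

*Proof.* Downward induction in (8) gives $0\le\phi_i\le\phi_{i+m}\le1$. Run blocks $i=1,\dots,rm$ consecutively. Block $i$ belongs to the node $j\equiv i\pmod m$ and brings the total length of its blocks to $\lceil b_jA\phi_{i+m}\rceil$. The sequence has at most $m+BA$ steps.

We check the conditions of Lemma 2. Before a block $i\le m$, the other nodes have received at most $m-1+A\phi_m<\tau_j$ steps.

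Before a block $i>m$, the other nodes have received at most

$$m-1+A\sum_{l=i+1}^{i+m-1}b_l\phi_l<\tau_j+A\phi_i$$

steps, while $j$ has received at least $b_jA\phi_i$.

Before the last block of $j$, the other nodes have received fewer than $\tau_j+BA$ steps. After it, $j$ has received at least $b_jA=b_j(BA+H)$. ∎

**Lemma 8.** *If $m=1$, then $Z_r=0$. If $m\ge2$, then*

$$\text{(a) }Z_r\le F_r(B),\qquad\text{(b) }Z_r\le\frac{(B-b_m)^r}{r!}+B^{r+1},\qquad\text{(c) }Z_r\le B^{(r-1)m/(m-1)}.$$

*Proof.* For $m=1$ the sum in (8) is empty, so let $m\ge2$. A *path* of length $n$ is a sequence $m=l_0<l_1<\dots<l_n$ with increments at most $m-1$ and with $l_{n-1}\le rm<l_n$. Expanding (8) shows that $Z_r$ is the sum of $b_{l_1}\cdots b_{l_n}$ over all paths.

Let $j_i\in\{1,\dots,m\}$ be the residue of $l_i$. The word $j_1\dots j_n$ determines the path. Its adjacent letters differ, and $j_1<m$. Moreover, $\lceil l_i/m\rceil-2$ is the number of descents in $j_1\dots j_i$, where a descent is a letter smaller than the one before it. Thus $n$ is the first position at which the word has $r-1$ descents.

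The fractional parts $\xi_i$ of the sums $S_i$ are independent and uniform. Almost surely, $\lfloor S_i\rfloor$ is the number of descents in $\xi_1,\dots,\xi_i$. Divide $[0,1)$ into consecutive intervals of lengths $b_1/B,\dots,b_m/B$. For a path $\pi$ of length $n$, let $\mathcal E_\pi$ be the event that $\xi_i$ lies in interval $j_i$ for all $i\le n$.

These events are disjoint, since no path extends another. On $\mathcal E_\pi$ we have $T_r=n$ almost surely. Also

$$Z_r=\sum_\pi B^{\,\mathrm{length}(\pi)}\Pr(\mathcal E_\pi).\tag{9}$$

This proves (a).

Every path has length at least $r$. Paths of length exactly $r$ have $m>j_1>\dots>j_r$, so they contribute at most $(B-b_m)^r/r!$. By (9), longer paths contribute at most $B^{r+1}$. This proves (b).

Finally, every path has $n(m-1)>(r-1)m$, so (9) gives (c). ∎

### C. An asymptotically optimal partition

In this subsection $\mu=\mu(k,\nu)$ is below a sufficiently small absolute constant. All implied constants are independent of $k$ and of the instance. Put

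$$\Lambda=\ln(1/\mu),\qquad\delta=\Lambda^{-1},\qquad\varepsilon=\Lambda^{-1/3},\qquad\lambda=\delta^3k.$$

Let $\gamma>1$ solve $\mu=\ln\gamma/(\gamma-1)$. Then $\gamma\le2\Lambda/\mu$, and Lemma 3 gives

$$\frac{\mu}{2\Lambda}\le\frac1\gamma\le\nu^{1/k}\le\mu,\qquad k\Lambda\le\ln\frac1\nu\le k\ln\gamma\le2k\Lambda.\tag{10}$$

Let $r=k$ if $k\le\Lambda^2$, and let $r=k-\lceil\lambda\rceil$ otherwise. In the second case,

$$k-r+1\le\lambda+2\le3\delta^2k.\tag{11}$$

**Definition 3.** A **batch** is a nonempty ordered set of nodes with mass $B\le\Lambda^2\mu$ and with $Z_r\le e^{-8\delta k}\nu$.

We first show that nodes can be packed into batches whose mass is about $\mu$ or more.

**Lemma 9.** *A set of mass $W$ in which every node has $b_j\le\Lambda\mu$ can be partitioned into at most $(1+O(\varepsilon))W/\mu+2$ batches.*

*Proof.* Let $\mu'=e^{-15\delta}\mu$.

*Case 1: $k\le\sqrt\Lambda$.* Here $r=k$. Add nodes to a group until its mass exceeds $\mu'$, and then start a new group. This gives at most $W/\mu'+1$ groups, each with $B-b_m\le\mu'$ and $B\le2\Lambda\mu$. By Lemma 8(b) and the bound $\nu\ge\mu^k/k!$,

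$$Z_k/\nu\le e^{-15\delta k}+k!\,(2\Lambda)^{k+1}\mu\le e^{-15\delta k}+\sqrt\mu\le e^{-8\delta k}.$$

The second inequality uses $k!(2\Lambda)^{k+1}=e^{O(\sqrt\Lambda\ln\Lambda)}$. The third uses $\delta\le\delta k\le1$ and $\sqrt\mu=o(\delta)$.

*Case 2: $k>\sqrt\Lambda$.* We have $F_r(\mu)\le e^{6\delta k}\nu$. This is immediate if $r=k$. Otherwise Lemma 3(3) gives $F_r(\mu)\le\gamma^{k-r+1}\nu$, and we apply (10) and (11). Since $r\ge14k/15$, Lemma 3(1) then gives $F_r(\mu')\le e^{-8\delta k}\nu$.

By Lemma 8(a), every nonempty set of mass at most $\mu'$ is therefore a batch. Pack the nodes with $b_j\le\varepsilon\mu$ greedily into such sets. All but one of them have mass at least $\mu'-\varepsilon\mu$.

Divide the other nodes into groups of $m_0=\lceil1/\varepsilon\rceil$ nodes, with at most one smaller group. Each full group has mass at least $\mu$, and every group has mass at most $\Lambda^2\mu$. Since $r-1\ge(1-\Lambda^{-1/2})k$, we have $(r-1)(1+1/m_0)\ge(1+\varepsilon/2)k$. Lemma 8(c) and (10) give

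$$Z_r^{1/k}\le(\Lambda^2\mu)^{1+\varepsilon/2}\le\Lambda^3e^{-\Lambda^{2/3}/2}\mu\le\frac{\mu}{4\Lambda}\le\frac{\nu^{1/k}}2.$$

So these groups are batches too. ∎

Call a set **sparse** if, for every $t\ge0$, at most $\delta t$ of its nodes have $\tau_j\le t$. Sparsity controls the cost of rounding block lengths to integers.

**Lemma 10.** *Consider a sparse batch, and suppose there are numbers $\tau$ and $H$ such that all its nodes satisfy*

$$\tau\le\tau_j\le e^\lambda\tau,\qquad H_j\le H,\qquad e^{-2\lambda}\nu\le\tau/H\le\sqrt\nu.\tag{12}$$

*Then the batch is repaired by a $k$-visit sequence that is idle outside $[\delta\tau,\delta^2H]$.*

*Proof.* Let $\tau^*=\tau$ if $k\le\Lambda^2$, and let $\tau^*=e^\lambda\tau$ otherwise. In both cases $\tau_j\le2\tau^*$ for all $j$. By sparsity, the size $m$ of the batch satisfies $1\le m\le2\delta\tau^*$.

*First phase.* For each integer $i\ge0$ with $e^i\tau_j<\tau^*$, give node $j$ a block that is due at $e^i\tau_j$ and brings its total length to $\lceil b_je^{i+1}\tau_j\rceil$. Each node gets at most $k-r$ such blocks. Run them consecutively in order of due time, starting at time $\lceil\delta\tau\rceil$.

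The blocks due by time $t$ have total length at most $\delta t+eBt\le2\delta t$. If $t$ is a due time, then $t\ge\tau$, and sparsity gives $\delta t\ge1$. The blocks due by $t$ therefore end by time $4\delta t<t$.

So each node's first block starts before $\tau_j$. Each later block, due at $t$, starts before $t$ and after the node has received at least $b_jt$ steps. Hence no node fails while waiting for a block.

The phase ends at a time $E\le\lceil\delta\tau\rceil+2\delta\tau^*\le5\delta\tau^*$. Each node either has $\tau_j\ge\tau^*$ or has received at least $b_j\tau^*$ steps. At time $E$ it is therefore either repaired or has health at least $\Delta^j_{dec}(\tau^*-E)$.

*Second phase.* Apply Lemma 7, taking the state at time $E$ as the initial state. By (12) and Definition 3,

$$AZ_r\le\frac{e^{2\lambda-8\delta k}}{1-B}\,\tau\le\frac{e^{2\delta^3-8\delta}}{1-\Lambda^2\mu}\,\tau\le(1-7\delta)\tau^*.$$

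Thus $m+AZ_r\le\tau^*-E$, and $r$ further blocks per node repair the batch.

By (10) and (12), $\tau^*\le e^\lambda\sqrt\nu\,H\le(e^{\delta^3}\sqrt\mu)^kH\le2\sqrt\mu\,H$. The sequence therefore ends by time

$$E+m+BA\le7\delta\tau^*+2\Lambda^2\mu H\le\delta^2H.\qquad∎$$

We can now prove the main result of this section.

**Theorem 2.** *There are absolute constants $\mu_0,K>0$ with the following property. If $\mu=\mu(k,\nu)\le\mu_0$, then every repairable set with initial health values at least $\nu$ can be partitioned into at most*

$$\big(1+K(\ln(1/\mu))^{-1/3}\big)/\mu$$

*sets that are $k$-repairable.*

*Proof.* **Step 1: removing exceptional nodes.** By Lemma 6 and (10), the nodes with $v_0^j\ge\sqrt\nu$ need at most $200\sqrt\gamma$ sets. By Lemma 5, the nodes with $b_j\ge\Lambda\mu$ need at most $4/(\Lambda\mu)$ sets. Rank the other nodes by nondecreasing $\tau_j$, and make the first $M=\lceil\Lambda\rceil$ of them singletons. So far we have used $O(\varepsilon/\mu)$ sets.

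Divide the remaining nodes into $M$ groups according to rank modulo $M$. The $i$th node of a group has rank at least $iM+1$, so it has $\tau_j>iM$ by Lemma 1. Each group is therefore sparse.

**Step 2: assigning intervals.** Give each remaining node the interval $I_j=[\delta\tau_j,\delta^2H_j]$. If $t\in I_j$, then $t'=t/\delta^2$ lies in $[\tau_j/\delta,H_j]$, and (3) gives $x_j(t')\ge(1-\delta)\sigma_jt'$. By (2),

$$\sum_{j:\,t\in I_j}b_j\le\frac{1+\Lambda\mu}{1-\delta}=1+O(\delta)\qquad\text{for all }t.\tag{13}$$

Call $\ln(p'/p)$ the *log-length* of an interval $[p,p']$, and put $D=\ln(1/\nu)$. Since $\nu\le v_0^j<\sqrt\nu$ and $D\ge\Lambda$, every $I_j$ has log-length between $D/3$ and $D$.

**Step 3: rounding the intervals.** Give each endpoint of $I_j$ the mass $b_j$. Let $p_0$ be the smallest endpoint. Given $p_i$, let $p_{i+1}$ be the largest $p\le e^\lambda p_i$ for which the endpoints in the open interval $(p_i,p)$ have total mass at most $\delta$. Each cell $(p_i,p_{i+1}]$ then either has log-length $\lambda$ or contains endpoints of total mass more than $\delta$. In particular, $p_i\to\infty$.

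Round the endpoints of $I_j$ outward to the nearest points $p_i$, and call the result $\hat I_j$. If $t\in\hat I_j\setminus I_j$, then $I_j$ has an endpoint in the interior of a cell whose closure contains $t$. There are at most two such cells. So the nodes with $t\in\hat I_j$ still have total mass at most $1+O(\delta)$.

A *class* consists of all nodes of one sparse group that share the same rounded interval. We claim that any point $t$ lies in the intervals of only $O(\Lambda^9)$ classes.

Rounded intervals have log-length at most $D+2\lambda\le3D/2$. Those containing $t$ thus lie in the window $[e^{-3D/2}t,\ e^{3D/2}t]$. Place ten points in this window at logarithmic spacing $D/3$, including both ends. Every $I_j$ that meets the window contains one of these points. By (13), the endpoints in the window have total mass $O(1)$.

Using (10), the window therefore contains $O(D/\lambda+1/\delta)=O(\Lambda^4)$ points $p_i$. A class is determined by two of these points and a group, which proves the claim.

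**Step 4: forming the partition.** Split each class into batches by Lemma 9. For a class with interval $[p,p']$, the numbers $\tau=p/\delta$ and $H=p'/\delta^2$ satisfy (12). By Lemma 10, each of its batches can be repaired with $k$ visits per node, using only steps in $[p,p']$.

By Step 3 and Lemma 9, any point lies in the intervals of at most

$$(1+O(\varepsilon))(1+O(\delta))/\mu+O(\Lambda^9)=(1+O(\varepsilon))/\mu$$

batches. Interval coloring divides the batches into at most this many families with pairwise disjoint intervals. Within a family the sequences use disjoint steps, so the union of the family is $k$-repairable. Adding the sets from Step 1 completes the proof. ∎

## VI. The Worst-Case Reward with $k$ Visits

**Theorem 3.** *There are absolute constants $c,K,\mu_0>0$ such that, for every $k\ge1$ and $\nu\in(0,1)$, the number $\mu=\mu(k,\nu)$ satisfies*

$$c\mu\le R(k,\nu)\le4\mu.$$

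*If $\mu\le\mu_0$, then*

$$1-K(\ln(1/\mu))^{-1/3}\le\frac{R(k,\nu)}{\mu}\le1+4\mu.$$

*Proof.* The upper bounds follow from Theorem 1 when $\mu<1/4$. When $\mu\ge1/4$, the bound $R\le4\mu$ is trivial.

Take $\mu_0<1/4$ small enough that Theorem 2 applies and gives at most $2/\mu$ sets. For $\mu\le\mu_0$, apply it to the nodes repaired by an optimal sequence, and keep the part of largest weight. This gives both lower bounds in that range.

For $\mu>\mu_0$, all initial health values exceed $F_k(\mu_0)$. Hence $R(k,\nu)\ge R(k,F_k(\mu_0))\ge\mu_0/2$, and we may take $c=\mu_0/2$. ∎

**Corollary 1.** *Let $g=\nu^{-1/k}$.*

1. *For all $k$ and $\nu$, $R(k,\nu)=\Theta(\min\{k,1+\ln g\}/g)$, with absolute constants.*
2. *For fixed $k$ and $\nu\to0$, $R(k,\nu)\sim(k!\,\nu)^{1/k}$.*
3. *If $g\to\infty$ and $k/\ln g\to\infty$, then $R(k,\nu)\sim(\ln g)/g$.*
4. *If $k\ge\ln(1/\nu)$, then $R(k,\nu)$ is at least a positive absolute constant. If $k=o(\ln(1/\nu))$, then $R(k,\nu)\to0$.*

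*Proof.* Parts 1 and 4 follow from Theorem 3 and Lemma 3(4). That lemma also shows that $\mu\to0$ exactly when $g\to\infty$. Part 2 then follows from Lemma 3(2). For part 3, Lemma 3(3) gives $g\le\gamma\le g^{k/(k-1)}$. So $\gamma\sim g$, and $\mu=\ln\gamma/(\gamma-1)\sim(\ln g)/g$. ∎

**Remark 1.** Suppose each node is allocated to one of several entities, as in [3], and all entities have the same repair rates. By Theorems 1 and 2, as $\mu\to0$, it takes $(1+o(1))/\mu$ entities limited to $k$ visits per node to replace one unrestricted entity in the worst case.

## VII. Conclusion

We determined how far the optimality of non-jumping sequences extends to arbitrary constant positive rates. With initial health values at least $\nu$, the worst-case fraction of the optimal reward attainable with $k$ visits per node is within absolute constant factors of $\mu(k,\nu)$. It is asymptotic to $\mu(k,\nu)$ as $\nu^{1/k}\to0$, and in that limit identical nodes are the worst case.

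Two questions remain open. When $\nu^{1/k}$ is bounded away from zero, we know $R(k,\nu)$ only up to a constant factor. In particular, we do not know whether it tends to the bound $1/2$ of Example 2 as $k\to\infty$ with $\nu<1/2$ fixed. Also, our partition starts from a given sequence, and we have not studied the complexity of computing a best $k$-visit sequence.

## References

[1] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Optimal policies for recovery of multiple systems after disruptions," arXiv:1904.11615, 2019.

[2] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Control policies for recovery of interdependent systems after disruptions," arXiv:2009.11453, 2020.

[3] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Policies for multi-agency recovery of physical infrastructure after disasters," arXiv:2009.14181, 2020.

[4] N. Alon, Y. Azar, and M. Berlin, "The price of bounded preemption," *ACM Transactions on Parallel Computing*, 2021, doi:10.1145/3434377.

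[5] S. Gal, *Search Games*. Academic Press, 1980.

[6] A. López-Ortiz and S. Schuierer, "The ultimate strategy to search on $m$ rays?" *Theoretical Computer Science*, vol. 261, no. 2, 2001.

[7] S. Angelopoulos and A. López-Ortiz, "Interruptible algorithms for multiproblem solving," arXiv:1810.11291, 2018.

[8] R. P. Stanley, "Eulerian partitions of a unit hypercube," in *Higher Combinatorics*, M. Aigner, Ed. Reidel, 1977.

[9] A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold, and M. Thorup, "OPT versus LOAD in dynamic storage allocation," *SIAM Journal on Computing*, vol. 33, no. 3, 2004.
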